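# Which Queries Are Tractable in a Probabilistic Knowledge Base? A Dichotomy for Monadic Second-Order Hierarchy Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Niepert and Domingos (2014) introduced tractable probabilistic knowledge bases (TPKBs) and stated that ten families of quantifier-free queries can be answered in polynomial time. We replace this list with a classification. We consider all monadic second-order queries that quantify over classes, relations, and objects, but not over attribute names, attribute values, or the members of an object pair. Every such query is either computable in polynomial time or #P-hard, and the criterion is decidable. If the query tests the class membership of a quantified object, we assume that unnamed objects have one direct class. Otherwise the TPKB is arbitrary. The dichotomy also holds under any fixed bounds on the number of strata and on the number of direct classes of named objects, and with any fixed set of attributes declared certain. We further show that, unless #P ⊆ FP, the ten original families are all tractable only when direct classes are bounded in number or there are at most three strata. Finally, every union of conjunctive queries has a fully polynomial randomized approximation scheme on arbitrary TPKBs.

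## Introduction

A knowledge base assembled from noisy sources is uncertain about its taxonomy as well as its facts. In a TPKB, each class and each relation draws its parent at random. These draws are independent, but the subclass and instance assertions derived from them are not, because paths to the root can merge. It is therefore not obvious which queries can be answered efficiently.

This paper answers the question for a language with negation, nested quantifiers, and quantification over sets. We give one inference algorithm and a decidable condition under which it runs in polynomial time. Whenever the condition fails, the query is #P-hard.

## Problem Statement and Contributions

We study data complexity: the query is fixed, and the input is a TPKB with a candidate answer tuple. Hardness is under polynomial-time Turing reductions. Our starting point is Theorem 2 of Niepert and Domingos (2014), which asserts the tractability of their query families $Q_1,\dots,Q_{10}$.

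Two features of TPKBs shape the classification. First, the candidate parent edges form an acyclic graph. The probability that the hierarchy is a single chain is then a simple product, although on general graphs it would count Hamiltonian paths.

Second, part of the data cannot be varied independently. The direct classes of an object come from an explicit list of sets, and some attributes may be known exactly. Consider the query "every class with value V has a parent with value V′." Its probability is a product if the attribute is certain, and it is #P-hard otherwise. A hardness proof must respect both features.

We contribute

- a decidable dichotomy for monadic second-order hierarchy queries (Theorem 1);
- the exact bounds on strata and direct classes under which $Q_1,\dots,Q_{10}$ are all tractable (Theorem 2);
- an approximation scheme for all unions of conjunctive queries (Theorem 3).

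## Related Work

The closest work is that of Niepert and Domingos (2014). Their later system (Niepert and Domingos 2015) is based on tractable Markov logic (Domingos and Webb 2012), which has a different semantics. Neither paper classifies queries, and we know of no published classification for random hierarchies.

For tuple-independent databases, Dalvi and Suciu (2012) classified unions of conjunctive queries, and Amarilli and Ceylan (2022) classified homomorphism-closed queries on binary signatures. These results cover neither negation nor mutually exclusive parent choices.

Monadic second-order (MSO) queries are tractable on probabilistic XML (Cohen, Kimelfeld, and Sagiv 2009) and on data of bounded treewidth (Amarilli, Bourhis, and Senellart 2016). The candidate edges of a TPKB can have any treewidth. The metatheorem of de Oliveira Oliveira (2016) counts MSO-definable unions of boundedly many directed paths. It is close to the first part of our Theorem 2, but gives no hardness criterion for queries. Constrained spanning trees were studied by Papadimitriou and Yannakakis (1982) and McDonald and Satta (2007), on graphs that need not be acyclic.

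Our proofs use the pumping lemma for matrices of Jacob (1980) and Reutenauer (1980), polynomial interpolation in the style of Valiant, and the standard use of minimal-rank elements in matrix semigroups (Okniński 1998). Our growth criterion is inspired by the criterion for exponential ambiguity of finite automata (Weber and Seidl 1991).

## Hierarchy Queries

### Syntax

We use the predicates $\mathtt{sub}$, $\mathtt{dsub}$, $\mathtt{ins}$, $\mathtt{dins}$, and $\mathtt{attr}$ of Niepert and Domingos, in all their versions, and equality. A *hierarchy query* is an MSO formula over these predicates with first-order free variables. Its quantifiers range over classes, relations, objects, and sets of these. Attribute names, attribute values, and the object arguments of $\mathtt{ins_r}$, $\mathtt{dins_r}$, and $\mathtt{attr_{oo}}$ must be constants or free variables.

An entity is *named* if a constant or the answer tuple denotes it. A pair is named if both its objects are.

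A hierarchy query is *schema-level* if no quantified object occurs in an $\mathtt{ins_c}$ or $\mathtt{dins_c}$ atom. A schema-level query is *anchored* if its class and relation quantifiers range only over the named classes and relations, the direct classes and relations of named objects and pairs, and the ancestors of all these. The queries $Q_1,\dots,Q_{10}$ and $\exists x.Q_1(x)$ are anchored.

### Semantics

A possible world results from the following independent choices. Every class and relation other than the two roots chooses a parent in an earlier stratum. Every object chooses a nonempty set of direct classes, and every pair a nonempty set of direct relations. Every attribute of an entity chooses a value. The distributions are listed explicitly with rational probabilities. The predicates $\mathtt{sub}$ and $\mathtt{ins}$ are the least ones closed under inheritance.

A *setting* is a triple $(k,m,\mathbf A_0)$, where $k,m\in\{1,2,\dots,\infty\}$ and $\mathbf A_0$ is a finite set of attribute names. It admits the inputs in which

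- there are at most $k$ strata;
- named objects and pairs always have at most $m$ direct classes or relations;
- the attributes in $\mathbf A_0$ are deterministic.

For queries that are not schema-level, we also require that every unnamed object has exactly one direct class in each world. For schema-level queries, the setting $(\infty,\infty,\emptyset)$ admits all TPKBs.

### Probabilistic Reasoning

We first put the problem in a uniform form. Fix a finite set of *sorts*, a set of *admissible* (child, parent) pairs of sorts, and a finite product set of *labels*. Trees are finite, rooted, and unordered, and every node has a sort and a label. A tree is admissible if all its edges are.

A *random hierarchy* has nodes $1,\dots,n$ with given sorts. Each node $v>1$ chooses an admissible parent $u<v$, and each node chooses each coordinate of its label. All choices are independent. A *property* is an MSO-definable function $f$ from trees to $\{0,1\}$ that vanishes on inadmissible trees. We write $\mathrm{Prob}(f)$ for the problem of computing $\mathbb E f$ on a random hierarchy.

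**Lemma 1.** *From a hierarchy query and a setting, one can compute finitely many properties $f$ such that answering the query is polynomial-time equivalent to solving all the problems $\mathrm{Prob}(f)$.*

A property is recognized by a computable automaton of the following form (Courcelle 1990; Boneva and Talbot 2005). There are a finite set $\Theta$ of states and a threshold $\tau$, which may be increased at will. The state of a tree is determined by the sort and label of its root and the number of child subtrees in each state, capped at $\tau$. These *counts* lie in $H=\{0,\dots,\tau\}^\Theta$. The state of a tree determines the value of $f$, the sort of the root, and admissibility. We discard unattained states and fix a tree $t_q$ in each state $q$.

A node is *open* for $q$ if $t_q$ is admissible and may admissibly be attached below the node. This depends only on the node's sort. A *decorated tree* gives each node $u$ a vector $h(u)\in H$, with $h_q(u)=0$ unless $u$ is open for $q$. It stands for the tree in which $h_q(u)$ extra copies of $t_q$ hang from $u$, for every $u$ and $q$.

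Fix $q$. A node of a decorated tree $T$ is *white* if it is open for $q$ and $h_q(u)<\tau$. Otherwise it is *black*. The *load* of $T$ is the sum of $h_q(u)$ over its white nodes. Let $T^Y$ be obtained by attaching $\tau$ further copies of $t_q$ to every node of $Y$, and put

$$d(T)=\sum_{Y\subseteq \mathrm{white}(T)}(-1)^{|Y|}f(T^Y).$$

We call $T$ *live* for $q$ if $d(T)\ne0$. Live trees are admissible.

The property $f$ is *tame* if there is a constant $b$ such that, for every $q$:

- **(a)** every live tree has load at most $b$;
- **(b)** for every $n$ and every assignment of sorts to $1,\dots,n$, the live trees on these nodes in which parents precede children have at most $(n+1)^b$ different white sets.

A query is tame in a setting if all its properties from Lemma 1 are tame. Our main result is the following.

**Theorem 1.** *Fix a hierarchy query and a setting. If the query is not schema-level, assume that unnamed objects have one direct class. If the query is tame, its marginal probabilities are computable in polynomial time. Otherwise computing them is #P-hard. Tameness is decidable from the query and the setting.*

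For the original query families, the boundary is explicit.

**Theorem 2.** *If $m<\infty$, every anchored query is tractable. If $k\le3$, every quantifier-free query is tractable. If $m=\infty$ and $k\ge4$, the query $\mathtt{ins_c}(x,\mathtt C)$ is #P-hard, even when each object has only one possible set of direct classes.*

The hard query belongs to the family $Q_2$. Niepert and Domingos bound the number of possible sets of direct classes, but not their size. Their theorem therefore needs an additional hypothesis unless #P ⊆ FP. The appendix to which they refer was not available to us.

Approximation needs no such hypothesis and covers their whole query language.

**Theorem 3.** *Every union of conjunctive queries has a fully polynomial randomized approximation scheme on arbitrary TPKBs.*

All proofs are in the appendix.

## Future Work

We do not classify exact inference for queries that quantify over attribute values, over members of pairs, or over memberships of objects with several direct classes. Some restriction is needed for a decidable criterion. Objects with two direct classes encode arbitrary graphs, on which finite satisfiability of first-order sentences is undecidable. Unions of conjunctive queries with these features are a natural next target.

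## Appendix

We reduce from two #P-hard problems: the permanent of a 0/1 matrix (Valiant 1979) and the number $i(G)$ of independent sets of a graph (Provan and Ball 1983).

### Proof of Lemma 1

Substituting the answer tuple gives one of finitely many sentences, up to renaming. The case depends on which entries equal each other, a constant of the query, a root, or a member of $\mathbf A_0$. Fix one such sentence.

The nodes are the classes, relations, objects, and named pairs. The sort of a node records

- its type, and which root or named entity it is, if any;
- its stratum, if $k<\infty$;
- the named objects or pairs that have it as a direct class or relation;
- its values for the attributes in $\mathbf A_0$.

The label has one coordinate for each other attribute in the sentence. A value is recorded as one of those the sentence mentions, or as "other," which also covers absence.

Admissible edges lead from classes to classes and from relations to relations, respecting the strata if $k<\infty$, and from unnamed objects to classes. The relation root, the named objects, and the named pairs can attach only to $\mathtt{Thing}$, which has no admissible parent.

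All atoms of the sentence are MSO-definable in this tree. Let $f$ say that the tree is admissible, the sentence holds, and the sorts are *valid*. Validity means that each root and named entity occurs once, and that each named object or pair has between $1$ and $m$ direct classes or relations.

Given a TPKB, condition on the direct sets of the boundedly many named objects and pairs. For a schema-level query, also move the unnamed objects under $\mathtt{Thing}$, which does not affect the answer. This gives polynomially many random hierarchies, and the marginal is the weighted average of their values $\mathbb Ef$.

Conversely, a random hierarchy with invalid sorts has $\mathbb Ef=0$. One with valid sorts describes a TPKB in the setting, once the unnamed pairs are placed under the relation root. ∎

### The Algorithm

For functions on $\{0,\dots,\tau\}$ we use the basis $\varepsilon_a(x)=[x=a]$ for $a<\tau$, together with $\varepsilon_\tau=1$. A function $\psi$ has coefficient $\psi(a)-\psi(\tau)$ at $\varepsilon_a$ for $a<\tau$, and $\psi(\tau)$ at $\varepsilon_\tau$. For several variables we use the product basis.

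**Lemma 2.** *If $f$ is tame, $\mathrm{Prob}(f)$ is computable in polynomial time.*

*Proof.* Let $G_i(h(1),\dots,h(i))$ be the expectation of $f$ on the random tree on nodes $1,\dots,i$, decorated by $h$. We want $G_n(0,\dots,0)$. Let $\delta(a,h)$ be the state of node $i+1$ when it has label $a$ and counts $h$. With capped addition,

$$G_{i+1}(h(1),\dots,h(i+1))=\sum_{u,a}P(i+1\text{ has parent }u\text{ and label }a)\;G_i\big(\dots,h(u)+\mathbf 1_{\delta(a,h(i+1))},\dots\big).$$

Store $G_i$ as its list of nonzero coefficients, with one variable $h_q(u)$ for each $u$ open for $q$. For fixed $u$ and $a$, the substitution affects boundedly many variables. It therefore sends a basis function to a combination of boundedly many basis functions, and each step is polynomial in $n$ and the list length. The coefficients have absolute value at most $2^{n|\Theta|}$, and their denominators divide the product of the input denominators.

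It remains to bound the list length. Suppose the coefficient indexed by $h$ is nonzero, and fix $q$. Taking the differences in the $q$-variables first expresses this coefficient as a linear combination of values $d(T)$. Each such $T$ has the given sorts, has parents before children, and has $q$-decorations $h_q$. One of them is live. Hence $h_q$ is specified by one of at most $(n+1)^b$ white sets and one of at most $(n+1)^b$ placements of the load. The list has at most $(n+1)^{2b|\Theta|}$ entries. ∎

### Tools for Hardness

From now on $q$ is fixed. Let $I$ be a random hierarchy with random tree $X$, and let $U$ be a set of its open nodes. For $w\subseteq U$ put

$$D(I,w)=\sum_{Y\subseteq w}(-1)^{|Y|}\,\mathbb E f\big(X^{(U\setminus w)\cup Y}\big).$$

If $X$ is the tree that a decorated tree $T$ stands for, and $U$ and $w$ are the open and white nodes of $T$, then $D(I,w)=d(T)$.

**Lemma 3.** *Given $I$, $U$, an integer $r$, and a graph on $U$ with loops allowed, the sum of $D(I,w)$ over the independent sets $w$ of size $r$ is computable in polynomial time with an oracle for $\mathrm{Prob}(f)$.*

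*Proof.* For $x\in\mathbb N^U$, let $\Phi(x)$ be the expectation of $f$ after $x_u$ copies of $t_q$ are attached to each $u$. Expanding in the product basis gives $\Phi=\sum_w\Phi_w$ with $\Phi_w\in V_w$. Here $V_w$ is spanned by the basis functions whose nonconstant factors are exactly those at $w$. The coefficient formulas give $\Phi_w(0)=D(I,w)$.

Let $S_u$ be the shift $x_u\mapsto x_u+1$. The shifts commute and preserve $V_w$. On $V_w$ we have $S_u=1$ for $u\notin w$ and $S_u^\tau=0$ for $u\in w$. Consider

$$\pi_1=\sum_{u\in U}S_u,\qquad \pi_2=\prod_{uv\in E}(S_u+S_v),$$

where $E$ is the edge set. On $V_w$, each is a scalar plus an operator whose $\nu$-th power vanishes, where $\nu=\tau|U|+1$. The scalar of $\pi_1$ is $|U|-|w|$. The scalar of $\pi_2$ is $0$ if $w$ is not independent, and lies in $\{1,2,4,\dots,2^{|E|}\}$ otherwise.

By Hermite interpolation, compute polynomials $R_1,R_2$ with

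$$R_1(z)\equiv[\lambda=|U|-r],\qquad R_2(z)\equiv[\lambda\ne0]\pmod{(z-\lambda)^\nu}$$

for each possible scalar $\lambda$ of $\pi_1$ and $\pi_2$, respectively. There are polynomially many scalars, of polynomial bit length, so this takes polynomial time. The required sum is $(R_1(\pi_1)R_2(\pi_2)\Phi)(0)$.

Each value $(\pi_1^i\pi_2^j\Phi)(0)$ is one oracle call, up to a known factor. For each linear factor, add a copy of $t_q$ whose root chooses uniformly among the nodes in that factor. ∎

A *context* $C$ is a decorated forest with one hole, placed among its roots or among the children of a node. Its *spine* is the set of ancestors of the hole. For $s,t\in H$ put

$$M_C(s,t)=\sum_{Y\subseteq\mathrm{white}(C)}(-1)^{|Y|}\,[\text{counts }t\text{ at the hole give counts }s\text{ at the roots of }C^Y].$$

Composing contexts multiplies their matrices.

A *frame* $F$ is a decorated tree in which $g\ge0$ non-root nodes are numbered placeholders, called *gaps*. Inserting a context at a gap attaches its roots to the gap's parent and puts the gap's children in its hole.

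For $s,t\in H^g$, evaluate $F^Y$ with each gap $i$ passing the counts $s_i$ to its parent. Test whether each gap $i$ then receives $t_i$ from its children and the root accepts. Let $\varphi_F(s,t)$ be the sum of $(-1)^{|Y|}$ over the sets $Y\subseteq\mathrm{white}(F)$ that pass this test. For a matrix $M$, put $\varphi_F(M)=\sum_{s,t}\varphi_F(s,t)M(s,t)$. A tree has exactly one consistent assignment of counts, so

$$d(F[C_1,\dots,C_g])=\varphi_F(M_{C_1}\otimes\dots\otimes M_{C_g}).\tag{1}$$

A matrix $M$ is *stable* if $\operatorname{rank}M^2=\operatorname{rank}M$. A context is stable if its matrix is. The next lemma adapts the Jacob–Reutenauer lemma. We include a proof to show that the constant is computable.

**Lemma 4.** *There is a computable increasing function $K$ with the following property. Suppose a frame has at least $K(g)$ distinguished nodes and at most $g$ forbidden nodes, and all its gaps are forbidden. Then it contains a stable context that has at least two distinguished nodes and avoids the root and the forbidden nodes.*

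*Proof.* First, there is a computable $N_0$ such that any $N_0$ matrices of order $|H|$ have a stable nonempty consecutive product. By Ramsey's theorem, a long sequence contains adjacent products $A_1,\dots,A_l$, with $l>2^{|H|}$, such that all $A_i\cdots A_j$ have the same rank. Then $A_i\cdots A_j$ has image $\operatorname{im}A_i$ and kernel $\ker A_j$, and $\operatorname{im}A_{j+1}\cap\ker A_j=0$.

If no such product is stable, then $\operatorname{im}A_i\cap\ker A_j\neq0$ for all $i\le j$. Let $\alpha_i$ and $\beta_j$ be exterior products of bases of $\operatorname{im}A_i$ and $\ker A_j$. Then $\alpha_i\wedge\beta_j=0$ for $i\le j$, while $\alpha_{j+1}\wedge\beta_j\ne0$. So the $\alpha_i$ are linearly independent, which contradicts $l>2^{|H|}$.

Now decompose the forest below the root. If it is a single tree, remove its root. Otherwise remove a tree with the fewest distinguished nodes. Repeat until a distinguished node has been removed. The removed part is a context, and at least half of the distinguished nodes, rounded down, remain.

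Thus $2^N+1$ distinguished nodes yield $N$ consecutive contexts, each with a distinguished node. For $N=2(g+1)N_0+g$, some $2N_0$ consecutive ones avoid the forbidden nodes. Group these in pairs and apply the first paragraph. ∎

If $C$ is stable and $F[C]$ is live, then

$$\text{among any }|H|\text{ consecutive exponents }i\ge1,\text{ some }F[C^i]\text{ is live.}\tag{2}$$

Indeed, $M_C$ is invertible on its image. The sequence $\varphi_F(M_C^i)$, $i\ge1$, therefore satisfies a linear recurrence of order at most $|H|$ that can be run backwards.

### Unbounded Load

**Lemma 5.** *If (a) fails for every $b$, then $\mathrm{Prob}(f)$ is #P-hard.*

*Proof.* A *$j$-node* is a node with $h_q=j$. Let $j\in\{1,\dots,\tau-1\}$ be the largest value such that live trees have unboundedly many $j$-nodes. Call a white node *heavy* if $h_q>j$. Live trees have boundedly many heavy nodes.

Let $\eta$ be the largest number such that live trees with exactly $\eta$ heavy nodes have unboundedly many $j$-nodes. Then there is a constant $b'$ such that every live tree with more than $\eta$ heavy nodes has at most $b'$ $j$-nodes.

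Fix a live tree with $\eta$ heavy nodes and at least $K(\eta)$ $j$-nodes. Apply Lemma 4 with the $j$-nodes distinguished and the heavy nodes forbidden. By (1) and (2), given $n$ we can construct in polynomial time a live tree $T$ with $\eta$ heavy nodes and more than $n+b'$ $j$-nodes, and compute $d(T)$.

Let $A$ be an $n\times n$ 0/1 matrix with nonzero row sums $a_1,\dots,a_n$. Choose $j$-nodes $u_1,\dots,u_n$ and detach one copy of $t_q$ from each. Let the $i$-th detached copy choose its parent uniformly among the $u_l$ with $A_{il}=1$. Call this random hierarchy $I$, and let $U$ and $w$ be the open and white nodes of $T$.

A bijective outcome contributes $d(T)/\prod_i a_i$ to $D(I,w)$. In any other outcome, some $u_l$ has more than $j$ copies. If some $u_l$ has at least $\tau$ copies, the alternating sum vanishes. Otherwise the outcome is a decorated tree with more than $\eta$ heavy nodes and more than $b'$ $j$-nodes, so it is not live. Hence

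$$D(I,w)=\operatorname{per}(A)\,d(T)\Big/\prod_i a_i.$$

Lemma 3 computes this value, using loops on $U\setminus w$ and $r=|w|$. ∎

### Counting White Sets

The *kind* of a node is its sort together with its color. Let $c$ be the number of kinds, and put $\sigma(g)=K(g+c)+c$. An *antichain* is a set of nodes none of which is an ancestor of another.

The idea is that the nodes of a kind without large antichains lie on boundedly many paths, which a finite matrix can track. A kind with a large antichain can be pumped to supply spare nodes.

Let $W$ be a set of kinds. A *$(g,W)$-frame* is a frame with $g$ pairwise incomparable gaps that has, for each kind in $W$, an antichain of $\sigma(g)$ nodes of that kind, none below a gap. We use a finite alphabet with two types of letters.

- A *step* on strand $i\le g$ is a single decorated node whose only child is the hole. Its matrix acts on the $i$-th factor of $(\mathbb Q^H)^{\otimes g}$.
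- A *filler* is a kind in $W$. Its matrix is the identity.

Every letter has a kind, so a word $x$ has a sort word and a color word, as well as a matrix $M_x$. Let $\mathcal A$ be the algebra spanned by the $M_x$, let $\Delta=\dim\mathcal A$, and put

$$J=\{M\in\mathcal A:\varphi_F(M)=0\text{ for every }(g,W)\text{-frame }F\}.$$

These frames are closed under adding a step directly above or below a gap, so $J$ is a two-sided ideal. We say that a word lies in an ideal if its matrix does.

A *fan* for $(g,W)$ is a set of $\Delta^2+1$ words that have the same sort word, have distinct color words, and all lie outside one maximal two-sided ideal $P\supseteq J$.

Define $L_0=0$, $L_{j+1}=L_j+\sigma(cL_j)$, and $g^*=cL_c$.

**Lemma 6.** *If there is no fan for any $(g,W)$ with $g\le g^*$, then (b) holds for $q$ and some $b$.*

*Proof.* We first show that, for each such $(g,W)$, the words outside $J$ with a given sort word have polynomially many color words. We may assume $J\ne\mathcal A$. The radical of $\mathcal A/J$ is nilpotent, so there are maximal ideals $P_1,\dots,P_l\supseteq J$, possibly repeated, with $P_1\cdots P_l\subseteq J$.

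From a word outside $J$, remove the shortest prefix in $P_1$, then the shortest prefix of the remainder in $P_2$, and so on. This cannot succeed $l$ times. So the word consists of at most $l$ pieces, each outside some $P_i$, separated by single letters. Once the cuts are chosen, each piece has at most $\Delta^2$ possible color words. This proves the claim.

Now let $T$ be a live tree on $1,\dots,n$ with parents before children. The *width* of a kind at time $t$ is the size of its largest antichain in $\{1,\dots,t\}$, capped at $L_{c+1}$. Widths never decrease. Mark every node at which a width changes. This marks at most $cL_{c+1}$ nodes, including the root.

Consider a maximal unmarked interval $(t_0,t_1]$. The widths at $t_0$ and $t_1$ agree. Since there are only $c$ widths, there is a $j\in\{0,\dots,c\}$ such that each width is at most $L_j$ or at least $L_{j+1}$. Let $W$ contain the kinds of the second type.

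The nodes up to $t_1$ whose kinds are outside $W$, together with their ancestors, form a subtree $R$ with at most $cL_j$ leaves. Mark also the branching nodes of $R$ in the interval. The total number of marked nodes remains bounded.

Let $B$ be one of the resulting unmarked subintervals. If two nodes of $R\cap B$ are comparable, the path between them lies in $R\cap B$. Hence $R\cap B$ consists of $g\le cL_j$ pairwise incomparable paths. Replace each path, with everything below it, by a gap. The result is a $(g,W)$-frame, because the large antichains lie in $\{1,\dots,t_0\}$.

Each path is a composition of steps that carry side forests. Expand the alternating sum over a side forest and absorb its counts into the decoration of the path node. This writes the matrix as a linear combination of matrices of ordinary steps of the same kind. A term in which a white node reaches $h_q=\tau$ is zero and can be dropped.

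By (1) and $d(T)\ne0$, some choice of ordinary steps gives a nonzero value. Read $B$ in order, writing these steps for the nodes in $R$ and fillers for the other nodes, whose kinds lie in $W$. The resulting word is outside $J$ and has the sorts and colors of $T$ on $B$.

The white set of $T$ is thus specified by boundedly many marked positions, their colors, and boundedly many color words, each from a set of polynomial size. ∎

### From a Fan to Hardness

**Lemma 7.** *If a fan exists, then (b) fails for every $b$, and $\mathrm{Prob}(f)$ is #P-hard.*

*Proof.* **Step 1: two interchangeable words.** Let $P$ be the ideal of the fan. Take a faithful finite-dimensional representation of the simple algebra $\mathcal A/P$, and a word $a\notin P$ of least rank in it. Fix $\Delta$ words that span $\mathcal A$.

Since $P$ is prime, each word $y\notin P$ has two spanning words $z,z'$ with $azyz'a\notin P$. Two words $y_0,y_1$ of the fan share the same pair $z,z'$. Put $x_j=azy_jz'$.

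By the minimality of its rank, the image of $a$ is mapped onto itself by each $x_j$. So every product of $x_0$ and $x_1$ lies outside $P$. The words

$$B_0=x_0x_1,\qquad B_1=x_1x_0$$

consist of the same letter occurrences. They have the same sort word and different color words.

Among the products of $x_0$ and $x_1$ that use both, choose $Z$ with $M_Z$ of least rank. The matrices of $ZZ$, $ZB_0Z$, and $ZB_1Z$ have this rank too. Since $Z\notin J$, some $(g,W)$-frame becomes live when the steps of $Z$ are inserted at its gaps.

**Step 2: supplying the fillers.** We find disjoint stable contexts $C_1,\dots,C_l$ in this frame, avoiding its root and gaps, that *serve* every kind in $W$. A context serves a kind if it contains, off its spine, a node of that kind's antichain.

While some kind is unserved, apply Lemma 4 with the remaining nodes of its antichain distinguished and the gaps forbidden. Replace the context found by a new gap. A spine contains at most one node of an antichain. So the chosen kind is now served, and every kind still unserved has lost at most one node. There are at most $c$ rounds, and $\sigma(g)$ is large enough for all of them.

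Let $F$ be the resulting frame with $g+l$ gaps. Let $Z^+$ be the tuple of contexts consisting of the steps of $Z$ on the first $g$ strands, followed by $C_1,\dots,C_l$. Let $B_j^+$ consist of the steps of $B_j$, followed by $C_1^N,\dots,C_l^N$, where $N=|B_0|$. Write $e$ and $E_j$ for the tensor product matrices of $Z^+$ and $B_j^+$. Then

$$\varphi_F(e)\ne0,\qquad \operatorname{rank}e^2=\operatorname{rank}eE_0e=\operatorname{rank}eE_1e=\operatorname{rank}e.\tag{3}$$

Give every filler occurrence in $B_0$ its own copy of a context serving its kind. Represent the filler by the off-spine node in that copy, and use the same copy for this occurrence in $B_1$. These representatives and the nodes of steps are the *letter nodes*.

We now place $B_0^+$ and $B_1^+$ on a common node set. Letter nodes are identified by their positions in the two words. Every other node, including each node of a decoration tree, is identified with itself. Corresponding nodes have equal sorts. The two white sets $w_0,w_1$ are different and have the same size.

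**Step 3: a common order.** Insert into $F$ a chain of copies of $Z^+B^+_jZ^+$, followed by one $Z^+$. We claim that one order of the nodes puts parents before children for all choices of the indices $j$.

The subtree of a filler's representative lies inside its own context copy and contains no other letter node. The representative is not below any of the first $g$ gaps, and those gaps are incomparable. So two letter nodes are comparable only if they lie on one strand. In that case they are joined by letter nodes and appear in the order of their positions.

Consequently, the non-letter ancestors of letter nodes have no letter node above them. They and their parents do not depend on the indices. List them first, top down. List the letter nodes next, by position along the chain. Every remaining node has either a fixed parent or always a letter node as its parent. List these nodes last, top down, with decoration trees at the end. This proves the claim.

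**Step 4: independent choices.** Regard each of the $g+l$ contexts in $B_j^+$ as having an upper port, which is the parent of its roots, and a lower port, which is its hole. For $\theta\in[0,1]$, define a random block on the common node set. Each parent of a node or lower port, and each label coordinate, independently follows $B_0^+$ with probability $1-\theta$ and $B_1^+$ with probability $\theta$.

Each outcome maps the counts at the lower ports to the counts at the upper ports, and so has a 0/1 matrix. Let $N_j(\theta)$ be the expectation of this matrix, summed with signs as in the definition of $D$, for the white set $w_j$. Here and below, $U$ consists of the open nodes outside the decoration trees.

The entries of $N_j(\theta)$ are polynomials in $\theta$, with $N_0(0)=E_0$ and $N_1(1)=E_1$. By (3), we can fix a rational $\theta\in(0,1)$ such that both matrices

$$A_j=eN_j(\theta)e$$

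have the rank of $e$.

A chain with random blocks in place of the $B_j^+$ still makes independent choices at its nodes. To see this, note that a lower port has a random parent only on a strand where $B_0$ has a step. On such a strand, the next copy of $Z^+$ has exactly one root, because $Z$ uses both $x_0$ and $x_1$. The port's choice becomes the choice of that node. All other ports are deterministic and can be contracted.

By Step 3, every outcome is a tree. Summing over the counts at all ports, as in (1), shows that $D$ equals $\varphi_F$ applied to the product of the block matrices.

**Step 5: reduction modulo primes.** The matrices $A_0$, $A_1$, $eE_0e$, and $eE_1e$ all have the image and kernel of $e$, and these two subspaces are complementary. In one rational basis, therefore, these four matrices and $e$ each have the form $\operatorname{diag}(G,0)$ with $G$ invertible of order $\gamma=\operatorname{rank}e$.

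Exclude the finitely many primes that divide $\varphi_F(e)$, the numerator of one of the determinants $\det G$, or a denominator in these matrices, the basis change, or its inverse. For any other prime $p$, put $\rho=|GL_\gamma(\mathbb F_p)|\le p^{\gamma^2}$. Modulo $p$, the $\rho$-th power of each of the four matrices is $\operatorname{diag}(1,\dots,1,0,\dots,0)$ in that basis.

Form a chain $I$ of $n$ segments followed by $Z^+$. Each segment has $\rho$ copies of the sequence $Z^+$, random block, $Z^+$. For $\xi\in\{0,1\}^n$, let $w_\xi$ be the white set that uses $w_{\xi_i}$ throughout segment $i$ and the fixed colors elsewhere. Then

$$D(I,w_\xi)=\varphi_F\big(A_{\xi_1}^\rho\cdots A_{\xi_n}^\rho\,e\big)\equiv\varphi_F(e)\not\equiv0\pmod p.\tag{4}$$

The same computation with $eE_je$ shows that all $2^n$ corresponding deterministic chains are live. In particular they are admissible, so $I$ uses only admissible edges and is a random hierarchy. For fixed $p$, these chains have $O(n)$ nodes, a common order, common sorts, and distinct white sets. Hence (b) fails for every $b$.

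Finally, let $G$ be a graph on $\{1,\dots,n\}$. In segment $i$, let $\alpha_i$ be the set of nodes white only in version $0$, and $\beta_i$ the set of nodes white only in version $1$. Then $|\alpha_i|=|\beta_i|>0$. Define a graph on $U$ with

- a loop at every node that is white in neither version;
- all edges between $\alpha_i$ and $\beta_i$, for each $i$;
- one edge between $\beta_i$ and $\beta_{i'}$, for each edge $ii'$ of $G$.

Let $r$ be the common size of the sets $w_\xi$. An independent set of size $r$ must contain all nodes that are white in both versions and, for each $i$, all of $\alpha_i$ or all of $\beta_i$. So these independent sets are exactly the $w_\xi$ for which $\xi$ is independent in $G$.

By Lemma 3 and (4), we obtain $\varphi_F(e)\,i(G)$ modulo $p$, and hence $i(G)$ modulo $p$, in time polynomial in $n$ and $p$. The first $n+1$ permitted primes are $O(n\log n)$, and their product exceeds $2^n$. Chinese remaindering recovers $i(G)$. ∎

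### Proof of Theorem 1

By Lemma 1, it suffices to treat one property $f$. If $f$ is tame, Lemma 2 applies. Otherwise there is a state $q$ for which (a) or (b) fails for every $b$. In the first case, Lemma 5 gives hardness. In the second, Lemma 6 gives a fan and Lemma 7 gives hardness.

For decidability we use a standard closure computation. Suppose forests are assigned vectors in a finite-dimensional rational space, so that adding a root acts linearly and disjoint union acts bilinearly. Then the span of the vectors of an MSO-definable set of forests is computable. Keep one subspace for each MSO type of forest, and close these subspaces under the two operations until no dimension grows. The same method applies to regular sets of words.

The signed counts that define $d$ have this form. So do those that define $\varphi_F$, with one copy for each pair $(s,t)$.

By Lemma 4 and (2), the load is unbounded exactly when some live tree has at least $K(0)$ white nodes with $h_q>0$. The closure computation decides this.

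By Lemmas 6 and 7, condition (b) holds for some $b$ exactly when there is no fan with $g\le g^*$. The $(g,W)$-frames form an MSO-definable set, so we can compute the span of their functionals and hence $J$. The radical and simple components of a finite-dimensional rational algebra are computable (Friedl and Rónyai 1985). This gives the finitely many maximal ideals $P\supseteq J$.

For each $P$, read $\Delta^2+1$ words in parallel. Having equal sort words and pairwise distinct color words is a regular condition. All the words lie outside $P$ exactly when the tensor product of their images in $\mathcal A/P$ is nonzero. One more closure computation therefore decides whether a fan exists. ∎

### Proof of Theorem 2

*Anchored queries with $m<\infty$.* Call a node *flagged* if it is one of the two roots, is named, or is a direct class or relation of a named object or pair. On admissible trees, $f$ depends only on the subtree spanned by the flagged nodes and on the number of unnamed objects of each sort and label, up to some threshold. Take $\tau$ larger than this threshold and than $m$.

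If $t_q$ contains a flagged node, then $\tau$ copies of it violate validity. If it does not, then $f(T^Y)$ is independent of $Y$ as soon as the decorations of $T$ contain $\tau$ copies of $t_q$. In both cases, a live tree with a white node has fewer than $\tau$ copies of $t_q$ in its decorations. So the load is below $\tau$, and the white set is either empty or the set of all open nodes. Thus $f$ is tame.

*Quantifier-free queries with $k\le3$.* Condition on the direct sets of the named objects and pairs. The only proper ancestors of a class or relation are its parent and the root. So each ground atom is constant, or is a disjunction of events that each concern a single independent choice. Process the choices in turn, maintaining the distribution of the set of atoms made true so far.

*Hardness.* Given a graph $G=(V,E)$, use the four strata $\{\mathtt{Thing}\}$, $\{\mathtt C\}$, $V$, and $E$. A vertex $v$ chooses $\mathtt C$ with probability $2^{\deg v}/(1+2^{\deg v})$, and $\mathtt{Thing}$ otherwise. An edge chooses one of its endpoints uniformly. One object $o$ has the direct classes $E$ with probability $1$.

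Suppose the vertices below $\mathtt C$ form the set $S$. The conditional probability that $o$ is not an instance of $\mathtt C$ is $\prod_{uv\in E}(1-|\{u,v\}\cap S|/2)$. This equals $\prod_{v\in S}2^{-\deg v}$ if $S$ is independent, and $0$ otherwise. Hence

$$1-P(\mathtt{ins_c}(o,\mathtt C))=\frac{i(G)}{\prod_{v\in V}(1+2^{\deg v})}.\qquad∎$$

The same calculation proves the hardness of the attribute query in the problem statement. Give the edges the value V, the vertices outside $S$ the value V′, and all other classes a third value.

### Proof of Theorem 3

Ground the query in all polynomially many ways. A membership atom is a union of polynomially many events, each of which fixes a direct set and a witnessing member of that set. The query is therefore a union of polynomially many events of the following form: boundedly many direct sets are fixed, and boundedly many ground subclass, subrelation, and attribute atoms hold.

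These atoms are independent of all direct sets. So we may compute their joint probability with $m=1$, where Theorem 2 applies. The probability of each event is thus computable in polynomial time.

Fixing one of the independent choices yields another TPKB. We can therefore sample a world conditioned on any one of the events by drawing the choices in turn. We can also test in polynomial time whether a world belongs to an event. Given these three operations, the union estimator of Karp, Luby, and Madras (1989) approximates the probability of the union within a factor $1\pm\epsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$. ∎
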